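# Which Pattern Classes Can Be Learned from Snapshots of Continuous Data Streams?

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a drone that flies a known route and can afford one ground reading per minute. For how long, in total, must it be wrong about the terrain below? Devulapalli and Hanneke introduced two frameworks for such problems, *update-and-deploy* and *blind-prediction*. They asked which pattern classes are learnable in them, and whether a dimension decides this.

We show that no dimension witnessed by countably many patterns can do so when the time scale is fixed. When the guarantee must hold uniformly over time changes, a branching dimension characterizes learnability in both frameworks. A second dimension $d$ governs the remaining classes. If $d$ is infinite, the error up to time $T$ is linear. If $d$ is finite, $n$ adaptively timed snapshots give error $O(dT/n)$. With one snapshot per unit of time, the error of these classes grows at least like the inverse Ackermann function. It is $O(d\log^*T)$ for blind-prediction and $O(d\log\log T)$ for update-and-deploy, and all three rates are attained. For a binary concept class along a known route, the optimal error is $O(1)$, $\Theta(\log^*T)$ or $\Theta(T)$.

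## 1 Introduction

### 1.1 Two Motivating Examples

Suppose you operate the drone. At every moment it must report whether the ground below is wet or dry. Its probe is solar powered, so the energy for readings accumulates at a steady rate. You may spend that energy evenly, or save it for stretches where a reading would teach you the most. How much does good timing buy?

Now suppose you run a brewery. You know the possible courses of a fermentation, and each sample costs money. The production schedule changes from batch to batch: some stages are stretched, some are hurried, and some are skipped. You are told the schedule in advance, and you want one guarantee that holds for all schedules.

### 1.2 Learning Under Every Clock

Both examples fit the frameworks of Devulapalli and Hanneke [1]. An adversary fixes a continuous-time stream of instances and labels from a known *pattern class*. The learner takes $O(t)$ snapshots by time $t$, and its error is the total time during which its prediction is wrong. The class is *learnable* if the expected error can be kept bounded.

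That paper settles learnability for classes induced by concept classes. For general continuous pattern classes, it gives an example in which adaptive sampling helps. It leaves open which classes are learnable, whether a dimension characterizes them, and what other query budgets allow.

**Clocks.** A *clock* is a nondecreasing change of time, known to the learner, like the brewery's schedule. Error is measured by duration, so the clock plays the role of the marginal distribution in PAC learning. We ask for guarantees that are uniform over clocks. For classes closed under clocks, including all classes induced by concept classes, this is exactly learnability in the sense of [1]. Our upper bounds also apply to every class on its original time scale.

### 1.3 Our Contributions

We use two dimensions, the *branching dimension* $BD$ and the *synchronous dimension* $SD\le BD$. The instance and label spaces may be infinite.

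1. **A Characterization of Learnable Pattern Classes.**

   **Theorem 1.1 (Informal Version).** *In both settings, $\mathcal P$ is learnable uniformly over clocks if and only if $BD(\mathcal P)<\infty$. For a fixed clock, no dimension witnessed by countable subclasses characterizes learnability.*

2. **Adaptive Learners Beyond Bounded Error.** We give a general rule for deciding when to take a snapshot.

   **Theorem 1.2 (Informal Version).** *If $SD(\mathcal P)=d<\infty$, then $n$ snapshots suffice for error $O(dT/n)$ on $[0,T]$. A budget of $O(t(\log\log t)^2)$ snapshots by time $t$ suffices for total error $O(d)$. If $SD(\mathcal P)=\infty$, no budget gives bounded error uniformly over clocks.*

3. **The Rates Under a Linear Budget.** Let $\alpha$ be the inverse Ackermann function.

   **Theorem 1.3 (Informal Version).** *The optimal error up to time $T$, under the worst clock, is as follows. Each of the three rates in the middle row is attained by a class with $d=1$.*

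   | Dimensions | Blind-prediction | Update-and-deploy |
   |---|---|---|
   | $BD<\infty$ | at most $BD$ | at most $BD$ |
   | $BD=\infty$, $SD=d<\infty$ | $\Omega(\alpha(T))$ and $O(d\log^*T)$ | $\Omega(\alpha(T))$ and $O(d\log\log T)$ |
   | $SD=\infty$ | at least $T/4$ | at least $T/4$ |

4. **Concept Classes Along Known Routes.**

   **Theorem 1.4 (Informal Version).** *Let $H$ be a binary concept class, and let the instances be known in advance. The optimal error is $O(1)$ if $H$ has finite Littlestone dimension, $\Theta(T)$ if it has infinite VC dimension, and $\Theta(\log^*T)$ otherwise.*

   In contrast, non-adaptive sampling has error $\Omega(\log T)$ already for thresholds.

### 1.4 Related Work

Littlestone [2] characterized mistake-bounded learning of concept classes by the dimension $LD$. Moran et al. [3] introduced pattern classes and characterized their learnability in discrete time, with full feedback and closure under subsequences. Label-efficient prediction [4] restricts feedback, also in discrete time.

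The closest line of work is transductive online learning [5], where every label is revealed. There the optimal number of mistakes is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$ [6, 7]. Our dimensions are time-ordered versions of the level-constrained branching and Littlestone dimensions of Hanneke, Raman, Shaeiri and Subedi [7]. Theorem 3.2 combines their rank argument with leave-one-out reasoning as in [8]. Their lower bounds do not transfer to continuous time, because one snapshot at the start of a round reveals the whole round at no error.

Our adaptive learners use a weighted volume of shattered tuples. Shattered subsequences are counted in [7], and shattering probabilities are used by Goel et al. [9]. Blanchard et al. [10] combine all tuple lengths with geometric weights to trade mistakes for abstentions. What we add is to integrate the logarithm of such a potential over all weights, and to let its time derivative set the sampling rate. This removes the logarithmic factor that a single weight incurs.

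Impossibility results for dimensions in other learning problems appear in [11, 12].

## 2 Learning Frameworks

### 2.1 Basic Definitions

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. A *pattern* is a Borel map $t\mapsto Z_t=(X_t,Y_t)$ from $[0,\infty)$ to $\mathcal X\times\mathcal Y$. A *pattern class* $\mathcal P$ is a nonempty set of patterns.

The adversary fixes $Z\in\mathcal P$ in advance. A query at time $t$ reveals $Z_t$. The decision to query depends only on the learner's random seed and its earlier snapshots. In the **blind-prediction** setting, the same holds for the prediction $\hat Y_t$. In the **update-and-deploy** setting, $\hat Y_t$ may also depend on $X_t$.

One definition lets us treat the settings together. Two pairs $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and, in the update-and-deploy setting, also $x=x'$. If a set $G$ of pairs contains no conflict, some prediction rule is correct whenever $Z_t\in G$. A learner that uses this rule, with a fixed default label where $G$ prescribes none, is said to *follow* $G$.

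For measurability, we assume that for each $n$ the set of records $(t_i,Z_{t_i})_{i\le n}$ with $Z\in\mathcal P$ is analytic. This covers all Borel-parametrized classes and all our examples. The ranks and potentials below are then upper semianalytic, and the learners defined from them are universally measurable [13, Chapter 7]. We make no claims about computational efficiency.

### 2.2 Integral Mistake-Bounds and Clocks

Let $Q_{\mathcal A}(t)$ be the number of queries that a learner $\mathcal A$ makes in $[0,t]$. Put
$$MB_{\mathcal P}(\mathcal A,T)=\sup_{Z\in\mathcal P}\mathbb E\int_0^T\mathbb 1[\hat Y_t\ne Y_t]\,dt,\qquad MB_{\mathcal P}(\mathcal A)=MB_{\mathcal P}(\mathcal A,\infty).$$
A *clock* is a nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$, and $\mathcal P\circ\varphi=\{Z\circ\varphi:Z\in\mathcal P\}$.

**Definition 2.1.** $\mathcal P$ is *learnable* if, for some finite $\lambda$ and $M$, there is a learner with $Q_{\mathcal A}(t)\le\lambda(1+t)$ and $MB_{\mathcal P}(\mathcal A)\le M$. It is *learnable uniformly over clocks* if the same $\lambda$ and $M$ work for every $\mathcal P\circ\varphi$. The *optimal error* is
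$$M_{\mathcal P}(T)=\sup_\varphi\ \inf_{\mathcal A:\ Q_{\mathcal A}(t)\le 1+t\ \forall t}MB_{\mathcal P\circ\varphi}(\mathcal A,T).$$

Our learners meet their budgets with probability one. Our lower bounds hold even when the budget is met only in expectation.

**Remark 2.2.** Constant factors in the budget are harmless. Suppose every clock admits a learner with $Q(t)\le Ct$ and error at most $E(T)$. Take the learner for the clock $t\mapsto\varphi(Ct)$ and run it $C$ times slower. This gives a learner for $\varphi$ with $Q(t)\le t$ and error at most $C\,E(T/C)$.

All our lower bounds use the following observation.

**Lemma 2.3.** *Run a learner on two streams with the same seed, and suppose it receives the same snapshots from both before an interval $J$. Then it leaves $J$ unqueried on both streams or on neither. If $J$ is unqueried and the streams have constant, conflicting values on $J$, the two errors on $J$ sum to at least $|J|$.*

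*Proof.* The two runs coincide until the first query in $J$. Without such a query they use the same prediction rule, which cannot be correct on two conflicting pairs. ∎

### 2.3 Two Dimensions

**Definition 2.4.** A *branching tree* for $\mathcal P$ is a complete binary tree with a pattern from $\mathcal P$ at each leaf and a time $t_v$ at each internal node $v$. Times strictly increase along every path. Let $S$ be the set of all times in the tree. We require that any two leaves whose paths split at $v$ agree on $S\cap[0,t_v)$ and conflict at $t_v$. The *branching dimension* $BD(\mathcal P)$ is the supremum of the depths of such trees.

**Definition 2.5.** A set $V\subseteq\mathcal P$ *shatters* $t_1<\dots<t_k$ if it has a branching tree of depth $k$ whose $i$th level uses only the time $t_i$. The *synchronous dimension* $SD(\mathcal P)$ is the supremum of the lengths of tuples shattered by $\mathcal P$.

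Write $V^{t,z}=\{W\in V:W_t=z\}$. Then $V$ shatters the empty tuple exactly when $V\neq\emptyset$. It shatters $(t_1,\dots,t_k)$ exactly when there are conflicting $z,z'$ such that both $V^{t_1,z}$ and $V^{t_1,z'}$ shatter $(t_2,\dots,t_k)$.

Neither dimension increases under a clock. Indeed, let $s<t_v$ be times in a branching tree for $\mathcal P\circ\varphi$. Two leaves agree at $s$ and differ at $t_v$, so $\varphi(s)<\varphi(t_v)$. Applying $\varphi$ therefore gives a branching tree for $\mathcal P$.

For the class $\mathcal P(H)$ of all streams realizable by $H$, both dimensions equal $LD(H)$ in the update-and-deploy setting. In the blind-prediction setting, both are infinite once some $h\in H$ takes two values. The results of [1] on concept classes are thus special cases of ours.

## 3 Both Settings: Learning Pattern Classes with Bounded Error

> **Question:** Is there a dimension whose finiteness is equivalent to the learnability of a pattern class?

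### 3.1 No Countably Witnessed Dimension Works for a Fixed Clock

**Theorem 3.1.** *In both settings, there is a class that is not learnable, although each of its countable subclasses is learnable with one query and zero error.*

The proof is in Appendix A.1. Consider any monotone dimension with values in $\mathbb N\cup\{\infty\}$ that equals its supremum over countable subclasses, as the VC and Littlestone dimensions do. If it is infinite on this class, it is infinite on some countable subclass. So it cannot characterize learnability. This is why we quantify over clocks.

### 3.2 Classes of Finite Branching Dimension are Learnable

Fix $\Delta>0$ and let $C_n=[n\Delta,(n+1)\Delta)$. A *grid* is a sequence $\mathbf s=(s_n)_{n\ge0}$ with $s_n\in C_n$. For $Z\in\mathcal P$, let $\rho_n(\mathbf s,Z)$ be the largest depth of a branching tree such that:

- its times lie in $\{s_n,s_{n+1},\dots\}$;
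- its leaves agree with $Z$ at $s_0,\dots,s_{n-1}$;
- two leaves that split at $v$ agree at all grid points before $t_v$.

Then $BD(\mathcal P)\ge\rho_0\ge\rho_1\ge\dots\ge0$. Define
$$G_n(\mathbf s,Z)=\{W_{s_n}:\ W\in\mathcal P\text{ agrees with }Z\text{ at }s_0,\dots,s_{n-1},\ \ \rho_{n+1}(\mathbf s,W)\ge\rho_n(\mathbf s,Z)\}.$$
Both $\rho_n$ and $G_n$ depend on $Z$ only through its values at $s_0,\dots,s_{n-1}$.

**Algorithm 1: Grid Sampler$(\mathcal P,\Delta)$**

1. Draw independent uniform points $U_n\in C_n$, and query at each of them.
2. At time $t\in C_n$, let $\mathbf U^t$ be the grid $\mathbf U$ with $U_n$ replaced by $t$. Follow $G_n(\mathbf U^t,Z)$.

**Theorem 3.2.** *If $BD(\mathcal P)<\infty$, Algorithm 1 has $Q(t)\le1+t/\Delta$ and total expected error at most $\Delta\,BD(\mathcal P)$.*

*Proof.* Suppose $W$ and $W'$ contribute conflicting values to $G_n$. Join their trees, each of depth $\rho_n$, under a root with time $s_n$. The result has depth $\rho_n+1$ and meets the three conditions, a contradiction. So $G_n$ has no conflict, and the algorithm is well defined.

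If $Z_{s_n}\notin G_n(\mathbf s,Z)$, then $\rho_{n+1}(\mathbf s,Z)<\rho_n(\mathbf s,Z)$. On any grid this happens at most $BD(\mathcal P)$ times. The expected error is therefore at most
$$\sum_n\int_{C_n}\Pr[Z_t\notin G_n(\mathbf U^t,Z)]\,dt=\Delta\sum_n\Pr[Z_{U_n}\notin G_n(\mathbf U,Z)]\le\Delta\,BD(\mathcal P).\qquad∎$$

### 3.3 Finite Branching Dimension is Necessary

A branching tree alone does not force errors, since the learner can query exactly when the next split is due. The adversary needs more possible times for each split than the learner has queries. Fix an integer $\lambda\ge1$ and let $m_k=\lambda2^{k+2}$.

**Definition 3.3.** An *ambush tree* of depth $D$ with $K$ blocks consists of sets of times $S_0<S_1<\dots<S_{K-1}$ with $|S_k|=m_k$, together with a rooted tree whose leaves all have depth $D$.

- Every node $v$ carries a pattern $W^v\in\mathcal P$.
- Every internal node $v$ has a block index $k(v)$, larger than that of its parent.
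- Every internal node $v$ has two children $v(t,0)$ and $v(t,1)$ for each $t\in S_{k(v)}$. Their patterns conflict at $t$, and agree with $W^v$ at all earlier times in $\bigcup_kS_k$.

**Lemma 3.4.** *Given such a tree, there is a clock under which every learner with $\mathbb EQ(t)\le\lambda(1+t)$ has worst-case expected error at least $D/(16\lambda)$ by time $2^K$.*

*Proof.* Cut $[2^k-1,2^{k+1}-1)$ into $m_k$ slots of length $1/(4\lambda)$. Let $\varphi$ take the values in $S_k$ in increasing order on these slots, and stay constant after the last block. Descend the tree uniformly at random, and play the pattern of the leaf reached.

Condition on passing through $v$, and put $k=k(v)$. If the next node is $v(t,c)$, the stream equals $W^{v(t,c)}\circ\varphi$ through the end of block $k$. In particular, it equals $W^v\circ\varphi$ before the slot of $t$.

Let $q_t$ be the probability that the learner queries in this slot when run on $W^v\circ\varphi$. The budget gives $\sum_tq_t\le\lambda2^{k+1}=m_k/2$. By Lemma 2.3, the conditional expected error in block $k$ is at least
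$$\frac1{m_k}\sum_{t\in S_k}(1-q_t)\cdot\frac12\cdot\frac1{4\lambda}\ge\frac1{16\lambda}.$$
The $D$ internal nodes on the path use different blocks, so these errors add. ∎

Write $f^{(n)}$ for the $n$-fold iterate of $f$. Define
$$A_0(n)=2n,\qquad A_{h+1}(n)=A_h^{(n)}(n),\qquad \alpha(T)=\min\{h:A_h(8)\ge T\}.$$

**Lemma 3.5.** *If $D\ge1$ and $BD(\mathcal P)\ge A_D(8\lambda)$, then $\mathcal P$ has an ambush tree of depth $D$ with $2^K\le A_D(8\lambda)$.*

*Proof.* Fix a branching tree $\mathcal T$ of depth at least $A_D(8\lambda)$. We grow the ambush tree in steps $k=0,1,\dots$. Call one of its nodes *pending* if it has depth less than $D$ and no children yet. Each pending node has a *marker* at a node of $\mathcal T$, and markers only move down. Initially the root is pending, with its marker at the root of $\mathcal T$.

We maintain an invariant: before step $k$, all markers have depth $\sum_{l<k}m_l$, and their times are later than all blocks chosen so far.

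*Step $k$.* Consider all nodes of $\mathcal T$ lying $m_k-1$ levels below a marker. Choose one, $y$, with the earliest time, and let $v$ be a pending node whose marker is above it.

1. Let $S_k$ consist of the $m_k$ times on the path from that marker to $y$. Set $k(v)=k$, and let $W^v$ be the pattern of any leaf below $y$.
2. For each $p$ on this path and each $c\in\{0,1\}$, create the child $v(t_p,c)$. Put its marker in the subtree of the $c$th child of $p$, exactly $m_k$ levels below the marker of $v$.
3. If the new children have depth $D$, give each the pattern of any leaf below its marker. Discard the markers of nodes that are not pending.
4. Move the markers of the older pending nodes down $m_k$ levels, arbitrarily.

The parent of each new marker position was a candidate for $y$, so its time is at least $t_y$. Hence the invariant is preserved.

The patterns eventually assigned to $v$, $v(t_p,0)$ and $v(t_p,1)$ all come from leaves below $p$. They therefore agree at all times of $\mathcal T$ before $t_p$. The last two come from opposite sides of $p$, so they conflict at $t_p$. Thus we have an ambush tree once nothing is pending.

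*Termination.* Let $n_k=\lambda2^{k+3}$. Before step $k$, at most $1+\sum_{l<k}2m_l<n_k$ nodes are pending. We claim:

> If steps $k,\dots,k'-1$ treat only nodes of depth at least $D-h$, then $n_{k'+1}\le A_h(n_k)$.

For $h=0$ we must have $k'=k$, and the claim holds. For $h+1$, these steps create no node of depth $D-h-1$, so fewer than $n_k$ of them treat such a node. Deleting those steps leaves at most $n_k$ runs of consecutive steps, possibly empty. Applying the claim for $h$ to each run in turn gives $n_{k'+1}\le A_h^{(n_k)}(n_k)=A_{h+1}(n_k)$.

Take $h=D$ and $k=0$. Whenever $k'$ steps have been performed, we get $n_{k'+1}\le A_D(8\lambda)$. The next step needs depth only $\sum_{l\le k'}m_l<n_{k'}$, so $\mathcal T$ is never exhausted. The process stops after $K$ steps, with $2^K\le A_D(8\lambda)$. ∎

**Theorem 3.6.** *In both settings, $\mathcal P$ is learnable uniformly over clocks if and only if $BD(\mathcal P)<\infty$. In that case $M_{\mathcal P}(T)\le BD(\mathcal P)$. Otherwise $M_{\mathcal P}(T)\ge(\alpha(T)-1)/16$.*

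*Proof.* If $BD(\mathcal P)<\infty$, apply Theorem 3.2 to $\mathcal P\circ\varphi$ with $\Delta=1$. Otherwise, Lemmas 3.4 and 3.5 force error $D/(16\lambda)$ for every $D$ and $\lambda$. For the rate, take $\lambda=1$ and $D=\alpha(T)-1$. ∎

## 4 Adaptive Learners: Learning Pattern Classes with Slowly Growing Error

> **Question:** When bounded error is impossible, how slowly can the error grow, and when should the learner look?

### 4.1 Infinite Synchronous Dimension Forces Linear Error

**Lemma 4.1.** *If $SD(\mathcal P)\ge2n$, then for every $T$ there is a clock under which any learner making at most $n$ expected queries in $[0,T]$ has worst-case expected error at least $T/4$. In particular, $SD(\mathcal P)=\infty$ implies $M_{\mathcal P}(T)\ge T/4$.*

*Proof.* Let the clock display a shattered $2n$-tuple on $2n$ equal slots of $[0,T)$, and play a uniformly random leaf. Condition on the path up to a given level and apply Lemma 2.3. The expected error on that slot is at least $T/(4n)$ times the probability that it is unqueried. At least $n$ slots are unqueried in expectation. ∎

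If $SD(\mathcal P)=0$, the possible values at any time have no conflict, so zero error is achievable. For the rest of this section, assume $SD(\mathcal P)\le d$ for an integer $d\ge1$.

### 4.2 A Potential That Tells the Learner When to Look

Fix a time window $[a,b)$. For $V\subseteq\mathcal P$, $s\in[a,b)$ and $w>0$, define
$$\Phi_w(V,s)=\sum_{k=0}^dw^k\operatorname{vol}\{s<s_1<\dots<s_k<b:\ V\text{ shatters }(s_1,\dots,s_k)\}.$$
Define $\Lambda_w(V,s)$ by the same formula, with the condition that $V$ shatters $(s,s_1,\dots,s_k)$. For $k=0$, the volume means the indicator of the condition. For nonempty $V$ and $L=b-a$,
$$1\le\Phi_w\le\sum_{k\le d}\frac{(wL)^k}{k!}\le\begin{cases}e^{wL}&\text{always,}\\(ewL/d)^d&\text{if }wL\ge d.\end{cases}\tag{1}$$

For nonempty $V$, the ratios
$$q_w=\frac{\Lambda_w(V,s)}{\Phi_w(V,s)},\qquad p_w(z)=\frac{\Phi_w(V^{s,z},s)}{\Phi_w(V,s)}$$
lie in $[0,1]$. Given a measure $\pi$ on the weights $w$, define the *potential*, its *speed*, and the *drop* caused by observing $z$:
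$$\Psi(V,s)=\int\ln\Phi_w(V,s)\,d\pi,\qquad \sigma=\int wq_w\,d\pi,\qquad \delta(z)=\int\ln\frac1{p_w(z)}\,d\pi.$$
During a run, $V$ is the set of patterns consistent with the snapshots taken in $[a,s)$. It always contains the true stream. We write $\Psi_0=\Psi(\mathcal P,a)$, which is finite for both measures $\pi$ used below.

The next lemma says that a slowly falling potential makes every mistake informative. A quickly falling potential pays for faster sampling.

**Lemma 4.2.** *If $z$ and $z'$ conflict, then for all $w,c>0$,*
$$p_w(z)+p_w(z')\le1+q_w,\tag{2}$$
$$\sigma+c\,(\delta(z)+\delta(z'))\ge\int\min(w,c)\,d\pi.\tag{3}$$
*Moreover, every run with finitely many queries $\tau$ in the window satisfies*
$$\int_a^b\sigma\,ds+\sum_\tau\delta(Z_\tau)=\Psi_0.\tag{4}$$

*Proof.* A tuple shattered by $V^{s,z}$ or by $V^{s,z'}$ is shattered by $V$. If both shatter it, then $V$ also shatters it with $s$ prepended. Inclusion–exclusion gives (2).

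Since $\ln(1/p)\ge1-p$, inequality (2) gives $\delta(z)+\delta(z')\ge\int(1-q_w)\,d\pi$. Then (3) follows from $wq_w+c(1-q_w)\ge\min(w,c)$.

For fixed nonempty $V$, integrating over the first coordinate gives
$$\Phi_w(V,s)=1+w\int_s^b\Lambda_w(V,s')\,ds'.$$
Hence $\ln\Phi_w(V,s)=\int_s^bwq_w\,ds'$, and Tonelli's theorem gives $\Psi(V,s)=\int_s^b\sigma\,ds'$. So the potential falls at speed $\sigma$ between queries, falls by $\delta(Z_\tau)$ at a query, and tends to $0$ at $b$. This is (4). ∎

By (4), $\sigma$ is finite outside a null set of times, which we ignore.

Our learners query with an *intensity* $\nu(s)$ determined by the earlier snapshots. The next query occurs when the integral of $\nu$ since the last query reaches an independent exponential variable of mean one. We use two standard facts about such point processes [14].

First, the compensation formula states that $\mathbb E\sum_\tau g(\tau)=\mathbb E\int g\nu\,ds$ for nonnegative predictable $g$. The stream is fixed in advance, so $g(s)=\delta(Z_s)$ is predictable. With (4), this gives
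$$\mathbb E\int_a^b\nu(s)\,\delta(Z_s)\,ds\le\Psi_0.\tag{5}$$

Second, let $N$ count the queries in a predictable set of times, over which $\int\nu\le\mu$ on every run. The process $\exp(N-(e-1)\int\nu)$ is a supermartingale, so
$$\Pr[N\ge3\mu]\le e^{-\mu}.\tag{6}$$

**Theorem 4.3.** *In both settings, for every $T$ and every integer $n\ge1$, some learner makes at most $n$ queries and has $MB_{\mathcal P}(\mathcal A,T)\le100\,dT/n$.*

*Proof.* Rescale time so that the window is $[0,1)$, and take $d\pi=w^{-3/2}dw$ on $(0,\infty)$. By (1),
$$\Psi_0\le\int_0^dw^{-1/2}\,dw+\int_d^\infty d\,\ln(ew/d)\,w^{-3/2}\,dw=8\sqrt d.$$
The right side of (3) equals $4\sqrt c$. If $\sigma>0$, taking $c=\sigma^2/4$ shows that conflicting pairs satisfy $\delta(z)+\delta(z')\ge4/\sigma$. If $\sigma=0$, letting $c\to0$ shows that this sum is infinite. So $G=\{z:\delta(z)<2/\sigma\}$ has no conflict, with the convention $2/0=\infty$.

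The learner follows $G$ and queries with intensity $\kappa\sigma$, where $\kappa=n/(24\sqrt d)$. It stops querying after $n$ queries.

Since $\delta(Z_s)$ is finite, no error occurs when $\sigma=0$. Every error before the stop therefore has $\nu\delta(Z_s)\ge2\kappa$. By (5), these errors have expected measure at most $\Psi_0/(2\kappa)\le96d/n$.

By (4), $\int\nu\le\kappa\Psi_0\le n/3$. So by (6) the stop occurs with probability at most $e^{-n/3}\le3/n$. The total expected error is at most $100d/n$. ∎

### 4.3 What if Queries Must Be Earned Over Time?

Theorem 4.3 achieves error $O(d)$ with $T$ queries, but it may spend them early. A linear querying strategy forbids this. We therefore use long windows in logarithmic time, and only large weights.

**Lemma 4.4.** *Let $0\le a<b$ with $b\ge8$, and put $w_0=db^3$. Let $\pi$ be the probability measure with $\pi(w>x)=\sqrt{w_0/x}$ for $x\ge w_0$, and put $u=\sigma/w_0$. Then*
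$$\Psi_0\le6d\ln b,\qquad \int_a^bu\,ds\le2/b^2.$$
*Moreover, conflicting pairs satisfy*
$$\delta(z)+\delta(z')\ge\frac1{1+u},\qquad e^{-\delta(z')}\le u+\delta(z).\tag{7}$$

*Proof.* We have $\int\ln(w/w_0)\,d\pi=2$. Using (1) with $b$ in place of $L$ gives $\Psi_0\le d(4\ln b+3)\le6d\ln b$. The bound on $\int u$ follows from (4) and $3\ln b\le b$.

For $c\ge w_0$, the right side of (3) equals $2\sqrt{w_0c}-w_0$. Taking $c=w_0(1+u)^2$ gives the first part of (7). For the second part, Jensen's inequality and (2) give
$$e^{-\delta(z')}\le\int p_w(z')\,d\pi\le\int q_w\,d\pi+\int(1-p_w(z))\,d\pi\le u+\delta(z).\qquad∎$$

**Algorithm 2: Potential Sampler$(\mathcal P,d)$**

1. Use the time variable $s$ given by $t=d\,2^s$. Before $s=6$, predict arbitrarily and do not query.
2. Divide $[6,\infty)$ into consecutive windows $[a,b)$. Take $b=a^2$ for update-and-deploy and $b=2^{a/2}$ for blind-prediction. In each window, restart with the potential of Lemma 4.4.
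3. Follow $G=\{z:\delta(z)<1/(2+2u)\}$.
4. Query with intensity $\nu=d\,2^sr$, where $r$ is chosen as follows.
   - For update-and-deploy, $r=1+u$.
   - For blind-prediction, call $s$ *urgent* if $u<1/b$ and $\delta(z)\ge1/b$ for every $z$. Take $r=b(1+u)$ at urgent times and $r=1+b^2u$ otherwise.
5. For each integer $j$, after $18d\,2^j$ non-urgent queries in $[j,j+1)$, pause all queries until $j+1$.

No time is urgent in the update-and-deploy setting. By (7), the set $G$ has no conflict.

**Theorem 4.5.** *There is a learner with $Q(t)\le t$ such that, for all $T\ge16$ simultaneously,*
$$MB_{\mathcal P}(\mathcal A,T)=\begin{cases}O(d\log\log T)&\text{in the update-and-deploy setting,}\\O(d\log^*T)&\text{in the blind-prediction setting.}\end{cases}$$
*The constants are absolute. Consequently, the same bounds hold for $M_{\mathcal P}(T)$.*

*Proof.* We analyze Algorithm 2.

*Queries.* Over the non-urgent times in $[j,j+1)$, Lemma 4.4 gives $\int r\le3$, and hence $\int\nu\le6d\,2^j$. By (6), pauses add at most $\sum_jd\,2^je^{-6d2^j}=O(1)$ to the expected error. Step 5 allows at most $36t$ non-urgent queries by real time $t$.

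Each urgent query lowers the potential by at least $1/b$. A window therefore has at most $b\Psi_0\le2db^2=2d\,2^a$ urgent queries. Summing over the windows begun by time $t$ gives at most $4t$. Thus $Q(t)\le40t$, and Remark 2.2 reduces this to $t$.

*Errors.* The period before $s=6$ costs at most $64d$. Afterwards, the error in real time is at most $\int(d\,2^s)\,\mathbb 1[\text{error at }s]\,ds$. Suppose that every error outside pauses in some window satisfies $r\delta(Z_s)\ge\gamma$. Then by (5), these errors cost at most $\Psi_0/\gamma$ in expectation. Note also that an error always implies $\delta(Z_s)\ge1/(2+2u)$.

*Update-and-deploy.* We may take $\gamma=1/2$, so a window costs at most $12d\ln b$. The value of $\ln b$ doubles from one window to the next, and only windows with $a\le\log_2T$ matter. The total is $O(d\log\log T)$.

*Blind-prediction.* If $s$ is urgent or $u\ge1/b$, then $r\ge b(1+u)$. An error then has $r\delta(Z_s)\ge b/2$.

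Otherwise, $u<1/b$ and some $z_0$ has $\delta(z_0)<1/b$. This pair lies in $G$, so the learner predicts its label. Because the setting is blind, an error means that $Z_s$ conflicts with $z_0$. The second part of (7) gives $\delta(Z_s)\ge\ln(b/2)$, and $r\ge1$.

So we may take $\gamma=\ln(b/2)$, and each window costs at most $6d\ln b/\ln(b/2)\le9d$. The windows start at $6,8,16,256,2^{128},\dots$, so $O(\log^*T)$ of them begin by time $T$. ∎

The same learner addresses the question in [1] about broader querying strategies.

**Corollary 4.6.** *There is a finite budget function permitting bounded total error uniformly over clocks if and only if $SD(\mathcal P)<\infty$. In that case, error $O(d)$ is achievable with $Q(t)=O(t(\log\log t)^2)$ for update-and-deploy, and with $Q(t)=O(t(\log^*t)^2)$ for blind-prediction.*

*Proof.* Necessity is Lemma 4.1. For sufficiency, multiply both $r$ and the cap in step 5 by a factor depending on the window. Use $(\ln b)^2$ for update-and-deploy, and $k^2$ in the $k$th window for blind-prediction. The bound on urgent queries is unchanged. The window costs become $12d/\ln b$ and $9d/k^2$, and both sum to $O(d)$. ∎

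### 4.4 All Three Rates Occur

**Theorem 4.7.** *There are classes with $SD=1$ and $BD=\infty$ whose optimal error $M_{\mathcal P}(T)$ is:*

1. *$\Theta(\log\log T)$ in the update-and-deploy setting;*
2. *$\Theta(\log^*T)$ in both settings;*
3. *$\Theta(\alpha(T))$ in both settings.*

The proof is in Appendix A.2. It shows that the dependence on $T$ in Theorems 3.6 and 4.5 cannot be improved.

We return to the drone. Let $H\subseteq\{0,1\}^{\mathcal X}$ be Borel-parametrized. For a Borel *route* $\xi:[0,\infty)\to\mathcal X$, let
$$\mathcal P(H,\xi)=\{(\xi_t,h(\xi_t))_{t\ge0}:h\in H\},\qquad M^H(T)=\sup_\xi M_{\mathcal P(H,\xi)}(T).$$
The two settings coincide here, since the instance is known. A clock merely turns one route into another, so $M^H(T)$ is the optimal error along the worst known route.

**Corollary 4.8.**
$$M^H(T)=\begin{cases}O(1)&\text{if }LD(H)<\infty,\\\Theta(\log^*T)&\text{if }VC(H)<\infty=LD(H),\\\Theta(T)&\text{if }VC(H)=\infty.\end{cases}$$

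*Proof.* We have $BD(\mathcal P(H,\xi))\le LD(H)$ and $SD(\mathcal P(H,\xi))\le VC(H)$. Theorems 3.6 and 4.5 give the upper bounds. If $VC(H)=\infty$, apply Lemma 4.1 to a route through a large shattered set.

If $LD(H)=\infty$, a theorem of Shelah and Hodges (see [15]) provides, for every $n$, points $x_1,\dots,x_n$ and concepts $h_1,\dots,h_n\in H$ with $h_j(x_i)=\mathbb 1[i\le j]$. Each ambush tree in part 2 of Appendix A.2 uses only finitely many points and thresholds. It can therefore be realized in $H$, which gives the lower bound $\Omega(\log^*T)$. ∎

**Remark 4.9.** Adaptivity is necessary for this rate. Cut $[2^k-1,2^{k+1}-1)$ into slots of length $1/4$, and let the route visit the $2^{k+2}$ odd multiples of $2^{-k-3}$ in $(0,1)$. Label it by $\mathbb 1[x<\theta]$, with $\theta$ uniform in $(0,1)$.

One slot displays the midpoint of the dyadic interval of length $2^{-k-2}$ containing $\theta$. Given that interval, all earlier labels are determined, and this slot's label is a fair coin. The slot is uniformly distributed. If the query times are independent of the stream and $\mathbb EQ(t)\le1+t$, it is unqueried with probability at least $1/2$. Each block then costs at least $1/16$, for a total of $\Omega(\log T)$.

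## A Proofs for the Example Classes

### A.1 Proof of Theorem 3.1

Let $\mathcal X=\{0,1\}^{\mathbb N}\cup\{\bot\}$ and $\mathcal Y=\{0,1\}$. For $n\ge1$, cut $[n,n+1)$ into $2^n$ equal slots, and number all these slots consecutively. For each meager Borel set $F\subseteq[0,1)$ and each $\beta\in\{0,1\}^{\mathbb N}$, include the pattern that equals

- $(\bot,0)$ on $F$,
- $(\beta,0)$ on $[0,1)\setminus F$, and
- $(\bot,\beta_i)$ on the $i$th slot.

By the Baire category theorem, countably many sets $F$ do not cover $[0,1)$. So for any countable subclass, one query reveals $\beta$ and gives zero error.

Now fix a learner for the whole class with $\mathbb EQ(t)\le\lambda(1+t)$. Answer all its queries in $[0,1)$ with $(\bot,0)$. Let $\mu_i$ be the resulting law of its $i$th query time, restricted to $[0,1)$, and put $\mu=\sum_i2^{-i}\mu_i$.

Choose a countable dense set of points that are not atoms of $\mu$. By outer regularity, it lies in a $\mu$-null $G_\delta$ set. The complement $F$ of that set is meager. On every pattern with this $F$, the learner almost surely sees only $(\bot,0)$ before time $1$.

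Draw $\beta$ uniformly. By Lemma 2.3, the expected error on $[n,n+1)$ is at least $\frac12(1-\lambda(n+2)2^{-n})$. The sum over $n$ diverges, so the class is not learnable. ∎

### A.2 Proof of Theorem 4.7

Take $\lambda=1$ throughout. *Block $k$* is the interval $[2^k-1,2^{k+1}-1)$, cut into $m_k=2^{k+2}$ equal slots. Let $S_k$ be the set of their left endpoints. In parts 1 and 2, the upper bounds follow from Theorem 4.5, and $BD=\infty$ follows from the lower bounds and Theorem 3.6.

**Part 1: the rate $\log\log T$.** Number the nodes of the infinite binary tree in breadth-first order, starting from $0$, and give block $k$ to node $k$. A pattern chooses a finite path from the root. For each node that the path leaves, it also chooses one slot in that node's block. There it displays $(\star,c)$, where $c\in\{0,1\}$ is the direction taken. Everywhere else it displays $(\bot,0)$.

Patterns that conflict at a time $t_1$ leave the same node in different directions. For $(t_1,t_2)$ to be shattered, both sides would need a conflict at $t_2$. No conflict remains in the same block, and no later block belongs to both subtrees. Hence $SD=1$.

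The patterns with paths of length at most $D$, ordered by extension, form an ambush tree with $K=2^D-1$ blocks. Lemma 3.4 gives $M_{\mathcal P}(T)\ge D/16$ whenever $T\ge2^{2^D}$.

**Part 2: the rate $\log^*T$.** We build a route for the thresholds $h_\theta(x)=\mathbb 1[x<\theta]$. Grow a tree in breadth-first order. Each node $v$ has an open interval $I_v$, and the root has $(0,1)$.

If $v$ is node number $k$, counting from $0$, choose points $x_1<\dots<x_{m_k}<\theta_v$ in $I_v$. The route visits $x_1,\dots,x_{m_k}$ on the slots of block $k$, and $W^v$ is the pattern of $h_{\theta_v}$. For each $i$, give $v$ two children, whose intervals lie immediately to the left and right of $x_i$. Choose all these intervals to be disjoint, to lie in $I_v$, and to avoid $x_1,\dots,x_{m_k}$.

Every point visited before block $k$ lies outside $I_v$. So the two children at $x_i$ agree with $W^v$ before the slot of $x_i$, and they conflict on that slot. Truncating at depth $D$ therefore gives an ambush tree.

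Its number of blocks satisfies $K_1=1$ and
$$K_{D+1}=1+\sum_{k<K_D}2m_k\le2^{K_D+3}.$$
Hence $\log^*(2^{K_D})\le D+O(1)$, and Lemma 3.4 gives $M_{\mathcal P}(T)=\Omega(\log^*T)$. Thresholds have VC dimension $1$, so $SD=1$.

**Part 3: the rate $\alpha(T)$.** Let $\mathcal X$ be a single point, so that the two settings coincide. Choose intervals $I_v=[l_v,r_v)$ for $v\in\{0,1\}^*$, with $I_\emptyset=[0,1)$ and
$$l_v<l_{v0}<r_{v0}<l_{v1}<r_{v1}<r_v.$$
Put $J(t)=[t,r_v)$ if $t\in[l_v,l_{v0})$ for some $v$, and $J(t)=\emptyset$ otherwise. The patterns are $Y_t=\mathbb 1[\theta\in J(t)]$ for $\theta\in[0,1)$.

For $t\le t'$, the interval $J(t')$ is contained in $J(t)$ or disjoint from it. So no pair of times is shattered, and $SD=1$.

To build a branching tree of any depth, give each internal node $v$ the time $l_{v0}$, and give each leaf $v$ any $\theta\in I_v$. Two leaves that split at $v$ conflict at $l_{v0}$, since $J(l_{v0})=I_{v0}$. At each earlier time of the tree, $J$ contains $I_v$ or is disjoint from it, so the leaves agree. Thus $BD=\infty$, and Theorem 3.6 gives the lower bound.

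For the upper bound, fix a clock $\varphi$ and write $J_t=J(\varphi(t))$. For each $h\ge0$ and each power of two $n$, we construct a learner $\mathcal L(h,n)$ for $[n,A_h(n))$ with expected error at most $104(h+1)$. For $h=0$, use Theorem 4.3 with $n$ queries.

To construct $\mathcal L(h+1,n)$, let $y_i=A_h^{(i)}(n)$ and $c_i=\varphi(y_i)$ for $0\le i\le n$. Every $y_i$ is a power of two. Put $R_i=[y_i,y_{i+1})$ for $i<n$.

Call $t\in R_i$ *long* if $c_{i+1}\in J_t$, and *short* otherwise. The *reach* of a long time is the largest $j\le n$ with $c_j\in J_t$. A *group* consists of all long times in one $R_i$ with one given reach. We need three facts.

*(a) If a short time $t\in R_i$ has label $1$, all labels from $y_{i+1}$ on are $0$.* The interval $J_t$ starts at or before $c_{i+1}$ and misses that point. Hence $\theta<c_{i+1}$, while the intervals from time $y_{i+1}$ on start at or after $c_{i+1}$.

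*(b) Labels are nonincreasing along the long times in a given $R_i$, and along the long times of a given reach.* In each case the intervals share a point, so they decrease with $t$. For the same reason, the reach is nonincreasing within $R_i$.

*(c) At most two groups contain both labels.* Suppose $t<t'$ lie in the group of reach $j$ in $R_i$, and $\theta\in J_t\setminus J_{t'}$. If $\theta$ is to the left of $J_{t'}$, then $c_i\le\theta<c_{i+1}$, which determines $i$. If $\theta$ is to the right, then $c_j<\theta$, and either $j=n$ or $\theta<c_{j+1}$. This determines $j$. By (b), at most one group with a given $i$, and at most one with a given $j$, contains both labels.

*The search phase.* The learner makes one independent uniform query in each unit interval. It also queries each group of positive measure at a point of the group preceded by at most $n^{-2}$ of its measure. On a group, it predicts the last label seen on that group, or $0$ if none has been seen. At short times it predicts $0$. The phase ends when a query at a short time returns $1$.

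There are at most $n^2$ groups, so their initial parts cost at most $1$ in total. To bound the other errors, let $F$ be a fixed Borel set with measure $\varepsilon_k$ in the $k$th unit interval. As in [1], the expected measure of $F$ that elapses before a uniform query lands in $F$ is at most
$$\sum_k\varepsilon_k\prod_{l<k}(1-\varepsilon_l)\le1.$$
Apply this to the short times labeled $1$, and to the parts labeled $0$ of the two groups in (c). The search phase has expected error at most $4$.

*After the search phase.* Suppose it ends at $\tau\in R_i$. Let $n'$ be the least power of two exceeding $\tau$, so that $y_i<n'\le y_{i+1}$. Use Theorem 4.3 with $n'$ queries on $(\tau,n')$, at a cost of at most $100$. Then run $\mathcal L(h,n')$ until $y_{i+1}\le A_h(n')$. Afterwards predict $0$ without querying, which is correct by (a). This proves the error bound.

*Queries.* At most one search phase is active at a time, so there are at most $t$ uniform queries by time $t$. Charge the group queries in $R_i$ to $y_i$, the queries in $(\tau,n')$ to $n'$, and the queries of $\mathcal L(0,n)$ to $n$. Each recursive call starts strictly after the previous search phase ends. So a power of two $p$ receives at most $p$ charges of each kind. Only $p\le2t$ is charged by time $t$, which gives $Q(t)\le13t$.

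Finally, predict arbitrarily on $[0,8)$ and run $\mathcal L(\alpha(T),8)$. With Remark 2.2, this gives $M_{\mathcal P}(T)=O(\alpha(T)+1)$. ∎
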